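# Stubbornness-Induced Divergence in Opinion Dynamics on Multiple Interdependent Topics

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether stubborn individuals can cause divergence in a social network that would reach a consensus without them. The setting is continuous-time Model 1 of Ye, Trinh, Lim, Anderson and Ahn, in which individuals apply a common logic matrix $C$ to their opinions before exchanging them. The answer changes at an explicit value $\ell^*(C)$ of the largest weighted in-degree. This value is finite exactly when $C$ has a negative or non-real eigenvalue.

Up to $\ell^*(C)$, a consensus network converges whatever the stubbornness. Under any larger bound, the dependence on stubbornness is universal. For $m$ designated individuals in a suitable larger network, the growth rate of the opinions, as a function of their stubbornness, approximates any continuous function on $[0,\infty]^m$ up to a positive factor. One individual can switch a suitable network between convergence and divergence at exactly any finite list of prescribed levels. Slightly above $\ell^*(C)$, exponentially small stubbornness can cause almost the fastest possible divergence. Finally, a topology with a directed spanning tree is immune, for all weights and logic matrices, if and only if it has no directed cycle of length three or more.

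*Keywords:* opinion dynamics; stubborn individuals; logic matrix; stability regions

## 1. Introduction

Opinion dynamics models describe how people revise their views by listening to one another. In the simplest ones, each individual moves towards an average of the neighbours' opinions, and a well-connected group reaches a consensus. Taylor [2] and Friedkin and Johnsen [3] added *stubbornness*, an attachment to one's initial opinion. It usually replaces consensus by lasting disagreement, but the opinions still settle.

The works [4, 5] introduced several topics coupled by a logic matrix. Later studies treat convergence times [6], heterogeneous logic matrices [7] and a mean-field variant with repulsive interactions [8]. Our starting point is the continuous-time Model 1 of Ye et al. [1].

Without stubbornness, [1] characterises consensus by the eigenvalues of the Laplacian and of the logic matrix. With stubbornness, it gives sufficient conditions for convergence. These cover small or nearly uniform stubbornness in a consensus network, large stubbornness of everyone, and a bounded class of Laplacians and logic matrices. The stubbornness term in [1] was chosen so that it cannot destabilise an isolated individual. This suggests a question that is not posed there:

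> Can stubbornness destabilise a network that would otherwise reach a consensus? If so, what can the set of destabilising stubbornness levels look like?

For general matrices, destabilisation by diagonal damping goes back to Turing [9]. Its absence is studied as additive D-stability [10, 11, 12]. Complicated stability regions are also known. Duan, Chen and Huang [13] construct pencils $F+\alpha H$ with arbitrarily many stability intervals. Feng and Lavaei [14] construct systems whose stabilising decentralised gains form exponentially many components. Those constructions choose the system or coupling matrices to suit the purpose. Here the logic matrix is given, and only a graph with nonnegative weights and bounded weighted in-degrees may be chosen.

### 1.1 Contributions of This Paper

Fix a logic matrix $C$ satisfying the standing assumption of [1]. We identify a critical interaction strength $\ell^*=\ell^*(C)$ at which the behaviour changes completely.

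At strengths up to $\ell^*$, stubbornness never destroys the convergence of a consensus network (Theorem 1). The main results concern any bound $\ell>\ell^*$ on the strength.

- Given two disjoint closed subsets of $[0,\infty]^m$, some network converges when the stubbornness of $m$ designated individuals lies in the first, whatever the stubbornness of the rest. It diverges on the second when the rest are not stubborn. In fact the whole growth rate can be prescribed, up to a positive factor and an arbitrarily small error (Theorem 3 and Corollary 1).
- For one stubborn individual, any $h$ levels at which convergence and divergence alternate can be prescribed exactly. For fixed $C$ and $\ell$, a population of order $h$ is necessary and sufficient (Theorem 4).
- For $\ell$ close to $\ell^*$, there are consensus networks with the Laplacian spectrum of a complete graph in which exponentially small stubbornness causes almost maximal divergence (Theorem 5).

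We also determine which topologies admit the phenomenon (Theorem 2).

Section 2 sets up the model. Sections 3 and 4 treat immune networks and networks above the critical strength. Section 5 gives an example with three individuals, and Section 6 concludes.

## 2. Background and Formal Problem Statement

We write $\jmath=\sqrt{-1}$, $\mathbf 1$ for the vector of ones and $\mathbf e_i$ for the $i$th unit vector. The largest real part of an eigenvalue of $A$ is $\alpha(A)$. The cyclic shift $\Pi_q$ is defined by $(\Pi_qx)_p=x_{p+1}$ for $p\in\mathbb Z_q$.

Two standard facts are used.

- If $N$ is normal, then $\operatorname{Re}v^*Nv\le\alpha(N)$ for unit vectors $v$, and every eigenvalue of $N+E$ lies within $\|E\|_2$ of an eigenvalue of $N$ [15].
- (Hurwitz's theorem.) If holomorphic functions on a domain converge locally uniformly to $f\not\equiv0$, then each zero of $f$ is a limit of their zeros.

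### 2.1 Graph Theory

A *network* is a weighted directed graph on $n$ individuals. Individual $i$ *listens to* $j\ne i$ with weight $a_{ij}\ge0$. The Laplacian $L$ has entries $l_{ij}=-a_{ij}$ for $j\ne i$ and $l_{ii}=\sum_{j\ne i}a_{ij}$. The *interaction strength* is $\bar l=\max_i l_{ii}$.

A *root* is an individual whose opinion reaches everyone along directed paths. A root exists exactly when the graph has a directed spanning tree.

Suppose a root exists, and let $B=\operatorname{diag}(b)$ with $b\ge0$. If $b_i>0$ for some root $i$, then $-(L+B)$ is Hurwitz. Otherwise $0$ is a simple eigenvalue of $L+B$, its left eigenvector $\gamma$ satisfies $\gamma^\top L=0$, and all other eigenvalues have positive real part. See [1, Section 2.1].

### 2.2 Opinion Dynamics Model and Problem Statement

Individual $i$ holds opinions $x_i\in\mathbb R^d$ on $d$ topics and has stubbornness $b_i\ge0$. Model 1 of [1] is

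$$\dot x_i=\sum_j a_{ij}C(x_j-x_i)+(C-I_d)x_i+b_i\big(x_i(0)-x_i\big).\tag{1}$$

In stacked form, $\dot x=M(b)x+(B\otimes I_d)x(0)$, where

$$M(b)=I_n\otimes(C-I_d)-L\otimes C-B\otimes I_d .$$

We keep the two assumptions of [1] throughout, and exclude the uncoupled case $C=I_d$.

**Assumption 1.** The real matrix $C$ has nonnegative diagonal and a semi-simple eigenvalue $1$. Its other eigenvalues form a set $\Lambda$ contained in $\{\operatorname{Re}\lambda<1\}$.

**Assumption 2.** The network has a directed spanning tree.

Define the *growth rate*

$$\sigma(b)=\max_{\lambda\in\Lambda}\alpha\big(M_\lambda(b)\big),\qquad M_\lambda(b)=(\lambda-1)I_n-\lambda L-B .$$

Note that $M_{\bar\lambda}(b)=\overline{M_\lambda(b)}$. By [1, Theorem 2], the network without stubbornness reaches a consensus exponentially fast if and only if $\sigma(0)<0$. The sign of $\sigma$ plays a similar role for general $b$.

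**Lemma 1.** *If $\sigma(b)<0$, every solution of (1) converges exponentially fast. If $\sigma(b)>0$, the solution is unbounded for all $x(0)$ outside a proper subspace.*

*Proof.* Put $C$ in Jordan form. The system splits into copies of $\dot z=-(L+B)z+Bz(0)$ and a block triangular system with diagonal blocks $M_\lambda(b)$, $\lambda\in\Lambda$. The latter is exponentially stable, with constant input, when $\sigma(b)<0$. In the former, $\dot z(t)=-e^{-(L+B)t}Lz(0)$, which decays exponentially by Section 2.1.

If $\sigma(b)>0$, take $w\neq0$ with $w^\top M(b)=sw^\top$ and $\operatorname{Re}s>0$. Since $\ddot x=M(b)\dot x$ and $\dot x(0)=M(0)x(0)$,

$$w^\top\dot x(t)=e^{st}\,w^\top M(0)x(0).$$

The row $w^\top M(0)=w^\top(sI+B\otimes I_d)$ is nonzero, and the second claim follows. $\square$

We say the network is *convergent* at $b$ if $\sigma(b)<0$, and *divergent* if $\sigma(b)>0$. It is *safe* if it is convergent at every $b\ge0$. It is *fragile* if $\sigma(0)<0<\sigma(b)$ for some $b\ge 0$. The problem is to decide when fragile networks exist, and to describe the functions $\sigma$ that they can have.

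### 2.3 The Critical Strength

With the convention $\min\emptyset=\infty$, put

$$\ell^*=\min_{\lambda\in\Lambda\setminus[0,1)}\frac{1-\operatorname{Re}\lambda}{|\lambda|-\operatorname{Re}\lambda},\qquad
\bar\sigma(\ell)=\max_{\lambda\in\Lambda}\big\{\ell(|\lambda|-\operatorname{Re}\lambda)-1+\operatorname{Re}\lambda\big\}.$$

Then $\bar\sigma(\ell)$ has the sign of $\ell-\ell^*$. We also write

$$\delta_\lambda(l)=1+(l-1)\lambda,$$

so that the $i$th diagonal entry of $M_\lambda(b)$ is $-\delta_\lambda(l_{ii})-b_i$.

## 3. Networks That Are Immune to Stubbornness

### 3.1 Weak Interactions

The first result is a Geršgorin argument, together with its equality case.

**Theorem 1.** *For all $b\ge0$, $\sigma(b)\le\bar\sigma(\bar l)$. The network is safe if $\bar l<\ell^*$, and also if $\bar l=\ell^*$ and $\sigma(0)<0$.*

*Proof.* Let $M_\lambda(b)v=sv$ with $\|v\|_\infty=1$, and let $S=\{i:|v_i|=1\}$. For $i\in S$,

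$$\operatorname{Re}s=-\operatorname{Re}\delta_\lambda(l_{ii})-b_i+\operatorname{Re}\Big(\lambda\sum_ja_{ij}\frac{v_j}{v_i}\Big)\le-\operatorname{Re}\delta_\lambda(l_{ii})-b_i+|\lambda|l_{ii}\le\bar\sigma(\bar l).$$

This gives the bound and the case $\bar l<\ell^*$.

Suppose that $\bar l=\ell^*$ and $\operatorname{Re}s=0$. Then $\lambda\neq0$ and both inequalities are equalities. So the members of $S$ are not stubborn and listen only to members of $S$. The restriction of $v$ to $S$ is therefore an eigenvector of a diagonal block of the block triangular matrix $M_\lambda(0)$. Hence $\sigma(0)\ge0$. $\square$

**Remark 1.** The consensus condition of [1, Corollary 2] can be rewritten as $\bar l<\min\{\ell^*,0.5\}$. Theorem 1 removes the cap $0.5$ and allows arbitrary stubbornness. It also contains the convergence claim of [1, Theorem 5], whose hypotheses give $\bar l\le1<\ell^*$. If all eigenvalues of $C$ lie in $[0,1]$, then $\ell^*=\infty$ and every network is safe.

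### 3.2 Immune Topologies

**Theorem 2.**

1. *If the weights are symmetric, or if there is no directed cycle of length at least $3$, then $\sigma(b)\le\sigma(0)$ for every $C$ and every $b\ge0$.*
2. *Let a directed graph have a directed spanning tree and a directed cycle of length $k\ge3$. Its edges can be given positive weights that make it fragile for $C=\frac14I_3+\frac34\Pi_3$. One stubborn individual suffices.*

*Proof.* *Item 1.* Order $L$ in block triangular form by strongly connected components. Suppose all directed cycles have length $2$. Then each component is a tree whose edges are present in both directions. Along this tree, choose $d_i>0$ with $d_i^2a_{ij}=d_j^2a_{ji}$.

In either case of the statement, each diagonal block of $L$ is thus diagonally similar to a real symmetric matrix $H$. The similarity leaves $B$ unchanged. The matrix $N=(\lambda-1)I-\lambda H$ is normal, and $\alpha(N)\le\sigma(0)$. If $v$ is a unit eigenvector of $N$ minus the corresponding block of $B$, its eigenvalue has real part at most $\operatorname{Re}v^*Nv\le\sigma(0)$.

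*Item 2.* Here $\Lambda=\{\lambda,\bar\lambda\}$ with $\lambda=(-1+3\sqrt3\,\jmath)/8$, so $\pi/2<\arg\lambda<2\pi/3$. Let $r=1$ if $k$ is odd and $r=3$ if $k$ is even.

Give $r$ edges of the cycle weight $1$ and its remaining edges weight $\eta$. For now, give all other edges weight $0$. Give stubbornness $\beta$ to one individual who listens with weight $\eta$. Apart from zeros, the eigenvalues of $-\lambda L-B$ are the roots of

$$(s+\lambda)^r(s+\lambda\eta)^{k-r-1}(s+\lambda\eta+\beta)=\lambda^k\eta^{k-r}.$$

As $\eta\to0$, exactly $r$ roots tend to $-\lambda$, which has real part $1/8$. The others tend to $0$ or $-\beta$. Substituting $s=-\lambda+\lambda w$ gives

$$w^r(1-w-\eta)^{k-r-1}(1-w-\eta-\beta/\lambda)=(-\eta)^{k-r}.$$

Rescale $w$ by $\eta^{(k-r)/r}$ and apply Hurwitz's theorem. For each fixed small $\beta\ge0$,

$$\alpha(-\lambda L-B)=\tfrac18+\eta^{(k-r)/r}\big(\phi(\beta)+o(1)\big),\qquad
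\phi(\beta)=\max_{\zeta^r=(-1)^{k-r}}\operatorname{Re}\frac{\lambda\zeta}{(1-\beta/\lambda)^{1/r}}.$$

At $\beta=0$ the maximiser is unique. It is $\zeta=1$ for $r=1$ and $\zeta=e^{-\jmath\pi/3}$ for $r=3$. Hence $\phi'(0)=(\operatorname{Re}\zeta)/r>0$.

We can therefore fix $\beta,\eta>0$ with $0<\alpha(-\lambda L)<\alpha(-\lambda L-B)$. Multiply $L$ and $B$ by a common factor so that $1-\operatorname{Re}\lambda$ lies strictly between these two numbers. Then $\sigma(0)<0<\sigma(b)$. Both inequalities persist when the other edges receive small positive weights. $\square$

## 4. Networks Above the Critical Strength

Throughout this section, $\ell^*<\infty$ and a bound $\ell>\ell^*$ is fixed.

The construction uses directed rings, whose tendency to oscillate is familiar from second-order consensus [16]. Each ring is tuned to the edge of stability at its own frequency and coupled weakly to the designated individuals. Their stubbornness changes the phase of the feedback that the ring receives. We arrange the phases so that each ring is destabilised by its own chosen range of stubbornness.

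### 4.1 Rings at the Edge of Stability

Consider $q$ individuals, each listening to the next with weight $a$ and having total weight $l$. Their block in $M_\lambda(0)$ is the normal matrix $a\lambda\Pi_q-\delta_\lambda(l)I_q$. Its eigenvalues are $a\lambda\zeta-\delta_\lambda(l)$, with eigenvectors $(\zeta^p)_p$, where $\zeta^q=1$.

**Lemma 2.** *There exist $\lambda_0\in\Lambda$, an integer $q\ge3$, a non-real $q$th root of unity $\omega$ with $\operatorname{Re}(\lambda_0\omega)>0$, and a compact interval $J\subset(0,\ell)$ with an interior point $l_0$, having the following properties. Put*

$$a(l)=\frac{\operatorname{Re}\delta_{\lambda_0}(l)}{\operatorname{Re}(\lambda_0\omega)},\qquad s(l)=a(l)\lambda_0\omega-\delta_{\lambda_0}(l),\qquad c(l)=s(l)+\delta_{\lambda_0}(l_0).$$

*Then, for all $l\in J$:*

1. *$0<a(l)<l$, and $\operatorname{Re}\delta_\lambda(l)>0$ for all $\lambda\in\Lambda$.*
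2. *For $\lambda\in\Lambda$ and $\zeta^q=1$, the number $a(l)\lambda\zeta-\delta_\lambda(l)$ has negative real part, unless $(\lambda,\zeta)$ is $(\lambda_0,\omega)$ or $(\bar\lambda_0,\bar\omega)$.*
3. *$s(l)$ is purely imaginary and injective in $l$. If $\lambda_0$ is real, $\operatorname{Im}s(l)$ is nonzero and of constant sign.*
4. *$c(l)$ is non-real and has positive real part.*

*Proof.* For nonzero $\lambda\in\Lambda$, let

$$\rho_\lambda(l)=\frac{\operatorname{Re}\delta_\lambda(l)}{|\lambda|}=\frac1{|\lambda|}+(l-1)\frac{\operatorname{Re}\lambda}{|\lambda|}.$$

By the definition of $\ell^*$, the minimum of $\rho_\lambda(l)$ over $\lambda$ equals $\ell^*$ at $l=\ell^*$, and is less than $l$ for $l>\ell^*$. The affine function $\rho_\lambda$ determines $\lambda$ up to conjugation, and two distinct affine functions agree at most once.

We can thus choose $l_0\in(\ell^*,\ell)$ at which the minimum is positive and is attained only by one $\lambda_0$ and its conjugate. Since $\rho_{\lambda_0}(l_0)<l_0$, the number $\lambda_0$ is not positive real. We may assume $\theta=\arg\lambda_0\in(0,\pi]$.

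Let $q$ be a large prime, and let $\omega$ maximise $\operatorname{Re}(\lambda_0\zeta)$ over $\zeta^q=1$.

- If $\theta<\pi$, then $q\theta/\pi$ is an integer for at most one prime. For all other primes, the maximiser is unique and $\lambda_0\omega$ is non-real. For large $q$, $\omega$ is close to $e^{-\jmath\theta}$ and so is non-real.
- If $\theta=\pi$, the maximisers are a non-real pair $\omega,\bar\omega$, and again $\lambda_0\omega$ is non-real.

As $q\to\infty$, $a(l_0)\to\rho_{\lambda_0}(l_0)$. For large $q$, therefore, $a(l_0)$ is smaller than $l_0$ and than $\rho_\lambda(l_0)$ for every other nonzero $\lambda\notin\{\lambda_0,\bar\lambda_0\}$. Also $\delta_0\equiv1$. So Items 1 and 2 hold at $l_0$. Item 4 holds there because $c(l_0)=a(l_0)\lambda_0\omega$. By continuity, all three hold on a small interval $J$ around $l_0$.

Finally, $\operatorname{Re}s(l)=0$ by the definition of $a(l)$. The function $s$ is affine with slope $\lambda_0(a'\omega-1)$. This is nonzero because $a'$ is real and $\omega$ is not. For real $\lambda_0$, we have $\operatorname{Im}s(l)=a(l)\lambda_0\operatorname{Im}\omega$. $\square$

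### 4.2 Prescribing the Growth Rate

Individuals $1,\dots,m$ are the *designated* ones. We write the stubbornness vector as $(b,b')$, with $b\in[0,\infty)^m$ for them and $b'$ for everyone else. It is convenient to use the coordinates

$$y_i=\frac{b_i}{1+b_i},$$

which identify $[0,\infty]^m$ with $[0,1]^m$.

Fix distinct $l_1,\dots,l_K\in J$, and put $s_k=s(l_k)$, $c_k=c(l_k)$ and $D_k(t)=|(1-t)c_k+t|^2$. Given a family $Q=(Q_{ki})$ of real polynomials of degree at most $2$, define

$$f_k(y)=\sum_{i=1}^m\frac{Q_{ki}(y_i)}{D_k(y_i)},\qquad k=1,\dots,K.$$

**Lemma 3.** *Let $Q$ range over a compact set $\mathcal Q$. For all sufficiently small $\varepsilon>0$ there are strongly connected networks $\mathcal G(\varepsilon,Q)$, with $m+qK+1$ individuals and $\bar l<\ell$, satisfying the following.*

1. *There are real-analytic functions $F_k(\varepsilon,y,Q)$ on a neighbourhood of $\{0\}\times[0,1]^m\times\mathcal Q$ such that $F_k(0,y,Q)=f_k(y)$ and*
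$$\sigma(b,0)=\varepsilon\max_kF_k(\varepsilon,y,Q).$$
2. *For fixed $Q$, as $\varepsilon\to0$ and uniformly in $b$,*
$$\sup_{b'\ge0}\sigma(b,b')\le\varepsilon\big(\max_kf_k(y)+o(1)\big).$$

*Proof.* *The network.* Let

$$g(c,t)=\frac{1-t}{(1-t)c+t},\qquad\text{so that}\qquad g(c,y_i)=\frac1{c+b_i}.$$

Multiply the three functions $1$, $\operatorname{Re}g(c_k,t)$ and $\operatorname{Im}g(c_k,t)$ by $D_k(t)$. The results are

$$D_k(t),\qquad(1-t)\big((1-t)\operatorname{Re}c_k+t\big),\qquad-(1-t)^2\operatorname{Im}c_k .$$

Since $\operatorname{Im}c_k\ne0$, these vanish at $t=1$ to orders exactly $0$, $1$ and $2$. They form a basis of the polynomials of degree at most $2$. Hence

$$f_k(y)=\tau_k+\sum_i\operatorname{Re}\big(\kappa_{ki}\,g(c_k,y_i)\big),\tag{2}$$

with $\tau_k\in\mathbb R$ and $\kappa_{ki}\in\mathbb C$ depending linearly on $Q$. Define

$$t_k=\frac{\tau_k}{\operatorname{Re}(\lambda_0\omega)},\qquad w_{kpi}=W+\operatorname{Re}\Big(\frac{2K\kappa_{ki}}{l_0\lambda_0^2}\,\omega^p\Big)\quad(p\in\mathbb Z_q),$$

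where the constant $W$ makes every $w_{kpi}$ positive on $\mathcal Q$. Adding a positive constant to a rotating mode in this way is a device from positive realisation theory [17]. Since $\omega^2\ne1$,

$$\frac1q\sum_pw_{kpi}\,\bar\omega^p=\frac{K\kappa_{ki}}{l_0\lambda_0^2}.\tag{3}$$

The network consists of the designated individuals, ring members $(k,p)$ for $1\le k\le K$ and $p\in\mathbb Z_q$, and one *anchor*.

- Designated individual $i$ listens to each $(k,0)$ with weight $l_0/K$.
- Ring member $(k,p)$ listens to $(k,p+1)$ with weight $a(l_k)+\varepsilon t_k$, and to each designated $i$ with weight $\varepsilon w_{kpi}$. It listens to the anchor with the weight that brings its total to $l_k$.
- The anchor listens to $(1,0)$ with weight $\varepsilon^2$.

For small $\varepsilon>0$ these weights are positive, by Item 1 of Lemma 2. The network is strongly connected and has $\bar l<\ell$.

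*Reduction to the rings.* Let

$$N^0_\lambda=\bigoplus_k\big(a(l_k)\lambda\Pi_q-\delta_\lambda(l_k)I_q\big).$$

This matrix is normal, with spectrum in the closed left half-plane. Call its imaginary eigenvalues *critical*. By Lemma 2, they are the $s_k$ for $\lambda=\lambda_0$ and the $\bar s_k$ for $\lambda=\bar\lambda_0$. All are simple, including when $\lambda_0$ is real. The unit eigenvector $v_k$ for $s_k$ equals $q^{-1/2}(\omega^p)_p$ on ring $k$ and is zero elsewhere.

Choose $\Delta>0$ such that, for every $\lambda\in\Lambda$, the numbers $-\delta_\lambda(l_0)$ and $-\delta_\lambda(0)$ and all non-critical eigenvalues of $N^0_\lambda$ have real part below $-3\Delta$.

Suppose $\operatorname{Re}s>-\Delta$. In the eigenvalue equation for $M_\lambda(b,b')$, the rows of the designated individuals and of the anchor $*$ give

$$x_i=\frac{\lambda l_0}{K}\,g\big(s+\delta_\lambda(l_0),y_i\big)\sum_jx_{j0},\qquad x_*=\frac{\lambda\varepsilon^2x_{10}}{s+\delta_\lambda(\varepsilon^2)+b_*}.$$

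Substitute these into the ring rows. We find that $s$ is an eigenvalue of $M_\lambda(b,b')$ exactly when it is an eigenvalue of

$$N_\lambda(s)=N^0_\lambda-B_R+\varepsilon N^1_\lambda(s,y)+\varepsilon^2N^2_\lambda.\tag{4}$$

Here $B_R$ is the diagonal matrix of stubbornness on the rings, $N^2_\lambda$ comes from the anchor, and

$$\big(N^1_\lambda(s,y)x\big)_{kp}=\lambda t_kx_{k,p+1}+\frac{\lambda^2l_0}{K}\sum_iw_{kpi}\,g\big(s+\delta_\lambda(l_0),y_i\big)\sum_jx_{j0}.$$

By the choice of $\Delta$, the matrices $N^1_\lambda$ and $N^2_\lambda$ are bounded uniformly in $\operatorname{Re}s>-\Delta$, $y\in[0,1]^m$, $b'\ge0$, $Q\in\mathcal Q$ and small $\varepsilon$. Equations (2) and (3) give

$$\operatorname{Re}\,v_k^*N^1_{\lambda_0}(s_k,y)v_k=\operatorname{Re}\Big(\lambda_0\omega t_k+\sum_i\kappa_{ki}\,g(c_k,y_i)\Big)=f_k(y).\tag{5}$$

*Item 1.* Let $b'=0$. By (4) and normality, every eigenvalue of $M_\lambda(b,0)$ with real part above $-\Delta$ lies within $O(\varepsilon)$ of a critical eigenvalue. By conjugation, it suffices to consider $\lambda_0$ and the points $s_k$.

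The function $\det(sI-N_{\lambda_0}(s))$ is holomorphic in $s$ and analytic in $(\varepsilon,y,Q)$. At $\varepsilon=0$ it is the characteristic polynomial $\chi$ of $N^0_{\lambda_0}$. By the implicit function theorem and compactness, for small $|\varepsilon|$ it has exactly one zero $\hat s_k(\varepsilon,y,Q)$ in a fixed small disc around $s_k$. This zero is analytic in the parameters and equals $s_k$ at $\varepsilon=0$.

The adjugate of $s_kI-N^0_{\lambda_0}$ is $\chi'(s_k)v_kv_k^*$. Differentiating the determinant therefore gives

$$\partial_\varepsilon\hat s_k\big|_{\varepsilon=0}=v_k^*N^1_{\lambda_0}(s_k,y)v_k .$$

Set $F_k=\varepsilon^{-1}\operatorname{Re}\hat s_k$. It extends analytically to $\varepsilon=0$, where it equals $f_k$ by (5). Apart from the $\hat s_k$ and their conjugates, all eigenvalues have real part at most $-\Delta$. This proves Item 1.

*Item 2.* Suppose the claim fails. Then there are $\eta>0$, $\lambda\in\Lambda$, a sequence $\varepsilon\to0$, and stubbornness vectors for which $M_\lambda(b,b')$ has an eigenvalue $s$ with

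$$\operatorname{Re}s\ge\varepsilon\big(\max_kf_k(y)+\eta\big).\tag{6}$$

Take unit vectors $x$ with $N_\lambda(s)x=sx$. Then

$$s=x^*N^0_\lambda x-x^*B_Rx+\varepsilon\,x^*N^1_\lambda(s,y)x+O(\varepsilon^2).\tag{7}$$

The first two terms have nonpositive real part. So (6) forces $\operatorname{Re}s\to0$ and $x^*B_Rx\to0$, and $s$ stays bounded. Pass to a subsequence along which $(s,x,y)\to(s^\circ,x^\circ,y^\circ)$.

If $x^\circ_{kp}\ne0$, the stubbornness of $(k,p)$ tends to zero. Its row then gives, in the limit,

$$\big(s^\circ+\delta_\lambda(l_k)\big)x^\circ_{kp}=a(l_k)\lambda\,x^\circ_{k,p+1}.$$

The left side is nonzero, so $x^\circ_{k,p+1}\ne0$ as well. Thus, on each ring, $x^\circ$ either vanishes or satisfies all these equations. It follows that $N^0_\lambda x^\circ=s^\circ x^\circ$.

Since $s^\circ$ is imaginary, up to conjugation and a unit factor we have $\lambda=\lambda_0$, $s^\circ=s_k$ and $x^\circ=v_k$ for some $k$. Now (7) and (5) give $\limsup\varepsilon^{-1}\operatorname{Re}s\le f_k(y^\circ)$, contradicting (6). $\square$

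We can now prove the main result.

**Theorem 3 (Universality).** *Let $\ell>\ell^*$, let $\varphi:[0,\infty]^m\to\mathbb R$ be continuous, and let $\eta>0$. There exist $\varepsilon>0$ and a strongly connected network with $\bar l<\ell$ and more than $m$ individuals such that, for all $b\in[0,\infty)^m$,*

$$\varphi(b)-\eta\ \le\ \frac{\sigma(b,0)}{\varepsilon}\ \le\ \sup_{b'\ge0}\frac{\sigma(b,b')}{\varepsilon}\ \le\ \varphi(b)+\eta .$$

*Proof.* Write $\varphi(b)=\psi(y)$, with $\psi$ continuous on $[0,1]^m$. We use the standard approximation of $\psi$ by a maximum of narrow peaks. By Item 4 of Lemma 2, there are constants $0<\chi_1\le\chi_2$ with

$$\chi_1\le|(1-t)c(l)+t|^2\le\chi_2\qquad\text{for all }t\in[0,1],\ l\in J.$$

By uniform continuity, choose $H>0$ so large that

$$\psi(y')-\frac H{\chi_2}\|y-y'\|_2^2\le\psi(y)+\frac\eta2\qquad\text{for all }y,y'.$$

Then choose points $y^1,\dots,y^K$ so densely that every $y$ has a $k$ with

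$$\psi(y^k)-\frac H{\chi_1}\|y-y^k\|_2^2\ge\psi(y)-\frac\eta2 .$$

Take any distinct $l_1,\dots,l_K\in J$, and set $Q_{ki}(t)=\psi(y^k)D_k(t)/m-H(t-y^k_i)^2$. Then

$$f_k(y)=\psi(y^k)-H\sum_i\frac{(y_i-y_i^k)^2}{D_k(y_i)},$$

so $|\max_kf_k-\psi|\le\eta/2$ everywhere. Apply Lemma 3 with $\varepsilon$ small enough. $\square$

**Corollary 1.** *Let $\ell>\ell^*$, and let $S$ and $U$ be disjoint closed subsets of $[0,\infty]^m$. Some strongly connected network with $\bar l<\ell$ is convergent at $(b,b')$ for all finite $b\in S$ and all $b'\ge0$, and divergent at $(b,0)$ for all finite $b\in U$.*

*Proof.* Apply Theorem 3 with $\eta=1/2$ and a continuous $\varphi$ equal to $-1$ on $S$ and to $1$ on $U$. $\square$

**Remark 2.** Let $\mathcal F$ be any family of nonempty subsets of $\{1,\dots,m\}$. Suppose that the members of a coalition $T\subseteq\{1,\dots,m\}$ have stubbornness at least $1$, and that nobody else is stubborn. Corollary 1 gives a consensus network that diverges when $T\in\mathcal F$ and converges otherwise. For example, divergence can occur exactly when the number of stubborn individuals is odd.

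### 4.3 Networks with One Stubborn Individual

For $m=1$, the switching levels can be prescribed exactly.

**Theorem 4.** *Let $\ell>\ell^*$, and let $q=q(C,\ell)$ be as in Lemma 2.*

1. *Given $0<\beta_1<\dots<\beta_h$, there is a strongly connected network with $\bar l<\ell$ and $q\lceil h/2\rceil+2$ individuals such that*
$$\operatorname{sign}\sigma(\beta\mathbf e_1)=-\operatorname{sign}\prod_{j=1}^h(\beta_j-\beta)\qquad\text{for all }\beta\ge0.$$
2. *In any network of $n$ individuals with $\sigma(0)<0$, the function $\beta\mapsto\sigma(\beta\mathbf e_1)$ has at most $(d-1)(2n-1)$ zeros.*

*Proof.* *Item 1.* Let $K=\lceil h/2\rceil$ and $z_j=\beta_j/(1+\beta_j)$. For $u\in\mathbb R^h$ near $z$, put

$$Q_k^u(t)=-(t-u_{2k-1})(t-u_{2k}),$$

where $u_{h+1}=z_{h+1}=2$ if $h$ is odd. Apply Lemma 3 with $m=1$, and consider the equations

$$F_{\lceil j/2\rceil}(\varepsilon,z_j,Q^u)=0,\qquad j=1,\dots,h.$$

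They hold at $(\varepsilon,u)=(0,z)$. There, the Jacobian with respect to $u$ is diagonal, with nonzero entries $\pm(z_{2k}-z_{2k-1})/D_k(z_j)$ for $k=\lceil j/2\rceil$. The implicit function theorem gives solutions $u(\varepsilon)\to z$.

The function $F_k(\varepsilon,\cdot\,,Q^{u(\varepsilon)})$ converges in $C^1[0,1]$ to $Q_k^z/D_k$. The limit has only simple zeros, and the function vanishes at each of those that lie in $[0,1]$. For small $\varepsilon$, the two therefore have the same sign throughout $[0,1]$.

So $\max_kF_k$ is positive on the intervals $(z_{2k-1},z_{2k})$, zero at the $z_j$, and negative elsewhere in $[0,1]$. The network $\mathcal G(\varepsilon,Q^{u(\varepsilon)})$ has the required property.

*Item 2.* For each of the at most $d-1$ elements $\lambda\in\Lambda$, write

$$\det\big(sI-M_\lambda(\beta\mathbf e_1)\big)=p_0(s)+\beta p_1(s).$$

The polynomials $p_0$ and $p_1$ are monic of degrees $n$ and $n-1$, and $p_0$ has no imaginary zero. If $\jmath\nu$ is an eigenvalue with $\nu$ real, then $\beta=-p_0(\jmath\nu)/p_1(\jmath\nu)$ is determined by $\nu$. As $\beta$ is real, $\nu$ is a zero of $\operatorname{Im}\big(p_0(\jmath\nu)\overline{p_1(\jmath\nu)}\big)$. This is a monic real polynomial of degree $2n-1$. $\square$

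The networks above diverge slowly, at a rate of order $\varepsilon$. The next result shows that divergence can also be nearly as fast as Theorem 1 permits. It uses the "winning streak" Markov chain [18]. The mechanism is the familiar sensitivity of defective eigenvalues [19], and Laplacians with such degenerate spectra also appear in optimal synchronisation [20].

**Theorem 5.** *Let $\ell>\ell^*$ satisfy $\operatorname{Re}\delta_\lambda(\ell)>0$ for all $\lambda\in\Lambda$, as holds for all $\ell$ sufficiently close to $\ell^*$. Let $\eta>0$. There is $c>0$ such that, for all large $n$, some strongly connected network of $n$ individuals with $\bar l\le\ell$ has Laplacian spectrum $\{0,\ell,\dots,\ell\}$ and satisfies*

$$\sigma(0)<0,\qquad\sigma\big(e^{-c(n-1)}\mathbf e_n\big)\ge\bar\sigma(\ell)-\eta .$$

*The complete graph with weights $\ell/n$ has the same Laplacian spectrum and is safe.*

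*Proof.* The condition on $\ell$ holds near $\ell^*$, as seen in the proof of Lemma 2. For the stated spectrum, the eigenvalues of $M_\lambda(0)$ are $\lambda-1$ and $-\delta_\lambda(\ell)$, so $\sigma(0)<0$. The complete graph is then safe by Theorem 2.

Let $0<p<1$. Define $Z$ by $(Zv)_i=v_{\min(i+1,n)}$, and put

$$P=(1-p)\mathbf 1\mathbf e_1^\top+pZ,\qquad L=\ell(I-P).$$

This is the Laplacian of a strongly connected network with $\bar l\le\ell$. Modulo $\mathbf 1$, the matrix $P$ acts as $pZ$. This action is nilpotent because $Z^{n-1}=\mathbf 1\mathbf e_n^\top$. So $L$ has the stated spectrum.

Choose $\lambda$ attaining $\bar\sigma(\ell)$. It is nonzero since $\bar\sigma(\ell)>0$. Put $\xi=e^{-c(n-1)}/(\lambda\ell)$. Then

$$M_\lambda\big(e^{-c(n-1)}\mathbf e_n\big)=-\delta_\lambda(\ell)I+\lambda\ell\,(P-\xi\mathbf e_n\mathbf e_n^\top).$$

For $z\ne p$, the vector

$$v_i=\frac{1-p+(z/p)^{i-1}(z-1)}{z-p}$$

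has $v_1=1$ and satisfies the first $n-1$ rows of $(P-\xi\mathbf e_n\mathbf e_n^\top)v=zv$. The last row is equivalent to $(z/p)^{n-1}(1-z)(z-p+\xi)=\xi(1-p)$. With $r=pe^{-c}$, this reads

$$(z/r)^{n-1}=\frac{1-p}{\lambda\ell\,(1-z)(z-p+\xi)}.\tag{8}$$

Let $z_0=r\bar\lambda/|\lambda|$, and choose $(n-1)$th roots of unity $\omega_n\to\bar\lambda/|\lambda|$. Substitute $z=r\omega_ne^{w/(n-1)}$ in (8). The left side becomes $e^w$. Since $|z_0|<p<1$, the right side converges, locally uniformly in $w$, to a finite nonzero constant.

By Hurwitz's theorem, (8) has roots $z_n\to z_0$. Therefore

$$\liminf_{n\to\infty}\sigma\big(e^{-c(n-1)}\mathbf e_n\big)\ge-\operatorname{Re}\delta_\lambda(\ell)+\ell|\lambda|r=\bar\sigma(\ell)-\ell|\lambda|(1-r).$$

Take $p$ close to $1$ and $c$ close to $0$. $\square$

### 4.4 Discussion

Theorems 1 and 4 show that a fragile network of strength at most $\ell$ exists if and only if $\ell>\ell^*$. In particular, $C$ admits a fragile network if and only if it has a negative or non-real eigenvalue. The phenomenon comes from applying $C$ to the exchanged opinions. In Model 2 of [1], where this is not done, the opinions converge for any stubbornness vector with a stubborn root [1, Theorem 7].

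The results also explain the form of the sufficient conditions in [1]. Theorem 5 shows that the spectral test for consensus has no analogue with stubbornness: two networks with the same Laplacian spectrum can behave in opposite ways at the same $b$. It also shows that the "sufficiently small" stubbornness of [1, Theorem 3] may have to be exponentially small in $n$. Corollary 1 shows that, on a coordinate subspace, no general convexity, monotonicity or connectedness property of the convergence region can hold above $\ell^*$.

Theorem 3 has two limitations. It uses auxiliary individuals, whose number depends on $\varphi$ and $\eta$, and it determines the growth rate only up to a small positive factor. We obtain exact switching boundaries only for one stubborn individual.

## 5. A Numerical Example

Three individuals and two topics already show the effect. Let

$$C=\begin{bmatrix}0.3&0.7\\0.7&0.3\end{bmatrix},\qquad L=\begin{bmatrix}4&-4&0\\0&1&-1\\-1&0&1\end{bmatrix}.$$

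The logic matrix is symmetric, positive and stochastic. It has $\Lambda=\{-0.4\}$, so $\ell^*=1.75$, while $\bar l=4$. If individual 2 has stubbornness $\beta$, the characteristic polynomial of $M_{-0.4}(\beta\mathbf e_2)$ is

$$s^3+(1.8+\beta)s^2+(0.6+0.8\beta)s+0.056-0.2\beta .$$

At $\beta=0$ this equals $(s+0.2)^2(s+1.4)$, so the network reaches a consensus. By the Routh–Hurwitz test, it is convergent for $\beta<0.28$. For $\beta>0.28$ the constant term is negative, and the opinions diverge for almost all initial conditions.

## 6. Conclusions

For each admissible logic matrix, we have found the exact interaction strength above which stubbornness can destabilise a consensus network in Model 1. Above that strength, the stubbornness of designated individuals can affect convergence in an essentially arbitrary way, provided the surrounding network is chosen suitably. The topologies that are immune for all weights and logic matrices are those with no directed cycle of length three or more. It remains open how large the factor $\varepsilon$ in Theorem 3 can be, and which sets are exact convergence regions for two or more stubborn individuals.
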